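# The Pass Complexity of Submodular Maximization over k-Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many passes over an adversarially ordered stream are needed to match the greedy guarantee on a $k$-system with $n$ elements and rank $r$. Memory is counted in stored elements, and oracles answer only on stored elements. For fixed $k$ and $\epsilon$, a randomized algorithm with $O(\sqrt{\log n})$ passes and $O(r\log n)$ memory attains ratio $k+\epsilon$ for linear, $k+1+\epsilon$ for monotone submodular, and $k+2\sqrt k+2+\epsilon$ for non-negative submodular objectives. For fixed $k\ge2$, $n^{\Omega(1)}\le r\le\sqrt n$ and memory $r\,\mathrm{polylog}(n)$, even ratio $k^2-\epsilon$ for linear objectives needs $\Omega(\sqrt{\log n})$ passes, and deterministic algorithms need $\Omega(\log n)$. For $r\le\sqrt n$ and moderately growing $k$, we also determine the whole trade-off between passes and ratio, up to absolute constants, with and without randomization.

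Throughout, $f$ is a non-negative submodular function with $f(\emptyset)=0$, and $f(e|S)=f(S+e)-f(S)$. The down-closed family $(\mathcal N,\mathcal I)$ is a $k$-system: any two bases (maximal independent subsets) of a set differ in size by a factor of at most $k$. The algorithm knows the integer $k$, $n=|\mathcal N|$, and a bound $r$ on the size of independent sets. We write $O$ for an optimal set and $\mathrm{OPT}=f(O)$. Ratio $\alpha$ means that the output is independent and has expected value at least $\mathrm{OPT}/\alpha$. Logarithms are binary.

**Model.** Every pass presents $\mathcal N$ in the same adversarial order. The algorithm has a buffer of $s$ elements, including the one being read. An element can enter the buffer only when it is read. All oracle queries and the output must be subsets of the current buffer. Our lower bounds allow unlimited time, queries and other memory. They count elements, as in [12], and are not bit-complexity bounds. All our algorithms run in polynomial time.

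**Theorem 1.** For $\epsilon\in(0,1)$, a randomized algorithm with $O\big((\sqrt{\log n}+\log\frac1\epsilon)/\epsilon\big)$ passes and $s=O(\sqrt k\,r\log n/\epsilon^3)$ has ratio $(1+\epsilon)\alpha$. Here $\alpha=k$ for linear $f$, $\alpha=k+1$ for monotone $f$, and $\alpha=k+2\sqrt k+2$ in general.

**Theorem 2.** For every $k\ge2$ and $\epsilon>0$ there are $c,r_0>0$ such that, for $r_0\le r\le\sqrt n$, ratio $k^2-\epsilon$ for linear objectives requires

1. more than $c\min\{\log r,\sqrt{\log n}\}$ passes for randomized algorithms with $s\le r2^{\sqrt{\log n}}$;
2. more than $c\log r$ passes for deterministic algorithms with $s\le n^{0.9}$.

One pass already gives $k^2+\epsilon$ for linear objectives [8]. So below these thresholds, extra passes are essentially useless. A constant factor above them, ratio $k+\epsilon$ is attainable.

**Theorem 3.** There are absolute constants $r_0,C_0$ with the following property. Let $r_0\le r\le\sqrt n$, $k\le\min\{r^{1/8},2^{\sqrt{\log n}}\}$, $2\le p\le\log r$ and $C_0r\log n\le s\le r2^{\sqrt{\log n}}$. For linear, monotone and general objectives alike, the best ratio in $p$ passes is

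$$\Theta\Big(k\min\Big\{k,\frac{\log r}{p}\Big\}\Big)\ \text{ deterministically},\qquad \Theta\Big(k\min\Big\{k,\frac{\log r}{p},1+\frac{\log n}{p^2}\Big\}\Big)\ \text{ with randomization.}$$

For $r=\lfloor\sqrt n\rfloor$ and $k=p=\lceil\sqrt{\log n}\rceil$, randomization thus improves the ratio by the unbounded factor $\Theta(k)$.

**Earlier work.** Our starting point is the notes [15]. Offline, they obtain ratio $k+2\sqrt k+2$ deterministically and $(1+\sqrt k)^2$ with randomization. Their Section 6 gives $O(k\log r)$ in one pass, given the best singleton value. Haba et al. [11] obtain $O(k^2\log k)$ in one pass.

Decreasing thresholds [4, 9, 14] approach the greedy ratio with $O(\log r)$ passes, and sampling reduces this number when the memory is polynomially larger than $r$ [5, 14]. We know of no earlier bound of order $\sqrt{\log n}$ with near-linear memory. Constantly many passes give ratio $O(k)$ for $k$-matchoids [13], and one pass does so in random order [1, 6]. Theorem 3 shows that this fails for $k$-systems in adversarial order.

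Buchbinder et al. [6] prove a one-pass lower bound using layers of geometrically growing size, and we borrow that layering. The multi-pass lower bounds we know of stop at ratio $k$ [1, 4].

Section 1 combines known ingredients: thresholds, simultaneous disjoint solutions [9, 15], and a final optimization over stored elements [10]. Section 2 uses Clarkson's reweighting [7], which has been applied to other streaming problems [2, 3], and the consistency of greedy on samples [5]. Its new step is to sample only a short prefix of the greedy solution. This permits much faster reweighting and leaves few thresholds to finish. The other new ingredient is the nested hidden sets of Section 3, of which each pass uncovers only one level.

## 1 Deterministic + Multi-Solution + Multi-Window

A first pass computes $M=\max\{f(\{e\}):\{e\}\in\mathcal I\}$, which we may assume is positive. For $\beta>1$ and $\epsilon\in(0,1)$, put $\tau_t=M\beta^{-t}$ and $H_0=\lceil\log_\beta(r/\epsilon)\rceil$. Then $r\tau_{H_0}\le\epsilon\,\mathrm{OPT}$.

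A *run* executes *stages* $1,\dots,H$, which are divided into $W$ intervals called *windows*. Window $w$ owns $\ell$ solutions $S_{w,1},\dots,S_{w,\ell}$, initially empty. The union of all solutions of the run is $Z$.

```
Algorithm 1: DeterministicMultiWindow
Input: number of solutions ℓ, number of passes q, β, ε
Output: an independent set

Offer(e, t):
   w ← the window of stage t
   if e ∉ Z and some i has S_{w,i} + e ∈ I and f(e|S_{w,i}) ≥ τ_t
      then add e to the first such S_{w,i}

Sweep(t1, t2):
   cut the stages t1,…,t2 into consecutive groups of q (the last may be shorter)
   the first group joins window 1; every other group is a new window
   for x = 1,…,q: take a pass, and for each arriving e
      call Offer(e, t) for the x-th stage t of every group that has one

Finish:
   in memory, make a second run with one window, offering
      every element of Z in each of the stages 1,…,H_0
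   return the best solution of the two runs

Main: Sweep(1, H_0); return Finish
```

**Definition.** Let $S_i^t$ be the $i$-th solution of the window of stage $t$ when that stage ends. An element $e$ is *settled in stage $t$* if it belongs to $Z$ at that moment, or if every $i$ has $S_i^t+e\notin\mathcal I$ or $f(e|S_i^t)<\tau_t$.

Solutions only grow. By down-closedness and submodularity, an element offered in a stage is therefore settled in it.

**Lemma 1.1.** Suppose a run executes stages $1,\dots,H$ with $r\tau_H\le\epsilon\,\mathrm{OPT}$, and Finish returns value $A$. Let $C\in\mathcal I$ consist of elements settled in all these stages.

1. If $W=1$, then $f(C)\le\beta\alpha A+2\epsilon\,\mathrm{OPT}$, with $\alpha$ as in Theorem 1. Here $\ell=1$ for linear or monotone $f$, and $\ell=1+\lceil\sqrt k\rceil$ otherwise.
2. If $\ell=\beta=2$, then $f(C)\le14kWA+4\epsilon\,\mathrm{OPT}$.

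*Proof.* We use four inequalities. For $S\in\mathcal I$, let $Y(S)=\{o\in C\setminus S:S+o\notin\mathcal I\}$. Since $S$ is a base of $S\cup Y(S)$,

$$|Y(S)|+|C\cap S|\le k|S|.\tag{1}$$

Put $d_t=\tau_{t-1}-\tau_t$. Every real $x\le M$ satisfies

$$x\le\tau_H+\sum_{t=1}^H d_t\,\mathbb 1[x\ge\tau_t].\tag{2}$$

An element accepted in stage $u$ gains at least $\tau_u$, and $\sum_{t\ge u}d_t\le\beta\tau_u$. Hence each window $w$ satisfies

$$\sum_{t\in w}d_t|S_i^t|\le\beta f(S_{w,i}).\tag{3}$$

Finally, for disjoint $X_1,\dots,X_\ell$, repeated use of submodularity gives

$$\sum_i f(C\cup X_i)\ge(\ell-1)f(C)+f\Big(C\cup\bigcup_iX_i\Big)\ge(\ell-1)f(C).\tag{4}$$

For part 1, write $S_i$ for the final solutions, and let $\nu_{i,t}$ count the $o\in C\setminus S_i$ with $f(o|S_i)\ge\tau_t$. Such an $o$ is settled, so it lies in $Y(S_i^t)$ or in $S_j^t$ for some $j\ne i$. For $\ell\ge2$, (1) gives

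$$\sum_i\nu_{i,t}\le\sum_i\big(k|S_i^t|+(\ell-2)|C\cap S_i^t|\big)\le(k+\ell-2)\sum_i|S_i^t|.$$

Bound $f(C\cup S_i)-f(S_i)$ by the sum of the marginals, and apply (2)–(4):

$$(\ell-1)f(C)\le\big(1+\beta(k+\ell-2)\big)\sum_if(S_i)+\ell r\tau_H.$$

Therefore

$$f(C)\le\beta\,\frac{\ell(k+\ell-1)}{\ell-1}A+2\epsilon\,\mathrm{OPT}.\tag{5}$$

The fraction equals $k+\ell+k/(\ell-1)$, which is at most $k+2\sqrt k+2$ for our $\ell$.

For monotone $f$ and $\ell=1$, use $\nu_{1,t}\le k|S_1^t|$ and $f(C)\le f(C\cup S_1)$ instead. For linear $f$, (1) shows that at most $k|S_1^t|$ elements of $C$ have weight at least $\tau_t$. Apply (2) and (3) to the weights.

For part 2, let $Z_i=\bigcup_wS_{w,i}$ and $C'=C\setminus Z$. If $o\in C'$ has $f(o|Z_i)\ge\tau_t$, then $o\in Y(S_i^t)$. By subadditivity and (1)–(3),

$$f(C'\cup Z_i)\le(1+2k)\sum_wf(S_{w,i})+r\tau_H.$$

Now (4) gives $f(C')\le2W(2k+1)A+2\epsilon\,\mathrm{OPT}$. Applying (5) to the second run of Finish gives $f(C\cap Z)\le4(k+1)A+2\epsilon\,\mathrm{OPT}$. Add the two bounds. $\square$

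**Proposition 1.** For $p\ge2$, a deterministic $p$-pass algorithm with $s=O(r\log 2r)$ has ratio $O(k\min\{k,1+(\log r)/p\})$.

*Proof.* Take $\ell=\beta=2$, $\epsilon=1/16$ and $q=p-1$. Algorithm 1 has $W=\lceil H_0/q\rceil$ windows, and Lemma 1.1 with $C=O$ gives ratio $O(kW)$.

Ratio $O(k^2)$ takes one pass after $M$ is known, by a variant of the bucket algorithms of [8, 11]. Keep disjoint sets $Z_1,Z_2$, each divided into buckets $B_{i,1},\dots,B_{i,H_0}$. For an arriving $e$, try $i=1$ and, if that fails, $i=2$. Find the least $t\in[H_0]$ with $f(e|Z_i)\ge\tau_t$, and accept $e$ into $B_{i,t}$ if this $t$ exists and $B_{i,t}+e\in\mathcal I$.

Let $Q_i=\sum_t\tau_t|B_{i,t}|$, so $f(Z_i)\le2Q_i$. Let $C'=O\setminus(Z_1\cup Z_2)$. By (1), bucket $B_{i,t}$ refused at most $k|B_{i,t}|$ elements of $C'$, each with marginal at most $2\tau_t$. Hence

$$f(C'\cup Z_i)\le2(k+1)Q_i+\mathrm{OPT}/16.$$

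Build a maximal independent $G_i\subseteq Z_i$ by scanning the buckets in order. After bucket $t$ it has at least $|B_{i,t}|/k$ elements. By submodularity, $f(G_i)$ is at least the sum of the gains that its elements had on acceptance. Since $\tau_u\ge\sum_{t\ge u}\tau_t/2$, we get $f(G_i)\ge Q_i/(2k)$.

Thus (4) gives $f(C')\le8k(k+1)\max_if(G_i)+\mathrm{OPT}/8$. The second run of Finish on $Z_1\cup Z_2$ handles $O\setminus C'$ as before. $\square$

## 2 Randomized + Multi-Solution + Reweighting

```
Algorithm 2: RandomizedReweightedPrefix
Input: ℓ, q, β, ε, and integers T ≥ V ≥ 1 such that Γ := n^{1/V} ≤ r
Output: an independent set

1 take a pass to compute M
2 for h = 1,…,T:
3    take a pass; put each e in R independently with probability π_e = Γ^{v(e)}/n,
        where v(e) is the number of runs 1,…,h−1 that e violates;
        as soon as |R| > 2ℓrT²/ε, abort and return ∅
4    start run h with one window; in stages t = 1,…,H_0 offer the
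        elements of R in stream order; as soon as a solution has ⌈r/Γ⌉
        elements, interrupt the run and call the current stage t_h
5    keep the solutions, with the stage of each element, and forget R
6 D ← ⌈log_β(Γ/ε)⌉
7 continue every interrupted run h by Sweep(t_h, t_h + D), all in the same q passes
8 return the best result of Finish over the T runs
```

**Definition.** An element *violates* run $h$ if it is unsettled in some stage that this run completes in line 4. An interrupted stage is not complete.

The data kept in line 5 suffice to test violation when an element arrives.

**Lemma 2.1.** Each element violates at most $V$ runs.

*Proof.* An element of $R$ is offered in every completed stage, so it is not a violator. After $V$ violations we have $\pi_e=1$. $\square$

**Lemma 2.2.** Algorithm 2 aborts with probability at most $\epsilon$.

*Proof.* Consider the process without the abort rule, and condition on the rounds before $h$.

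If $e$ violates the run on $R$, then line 4 accepts $e$ when executed on $R\cup\{e\}$. Otherwise the two executions would make the same insertions. In the stage where $e$ is unsettled, it would then be offered to subsets of the sets $S_i^t$, and would pass both tests for some $i$.

The event that the execution on $R\cup\{e\}$ accepts $e$ is independent of the event $e\in R$. Therefore

$$\mathbb E\Big[\sum_{e\text{ violates run }h}\pi_e\Big]\le\sum_e\Pr[e\in R\text{ and }e\text{ is accepted}]\le\ell\lceil r/\Gamma\rceil\le\frac{2\ell r}{\Gamma}.$$

Initially $\sum_e\pi_e=1$, and each round raises its expectation by at most $2\ell r$. The expected total size of all samples is thus at most $2\ell rT^2$. Markov's inequality finishes the proof. $\square$

**Lemma 2.3.** Suppose the algorithm does not abort. Then some run satisfies the hypotheses of Lemma 1.1 with a set $C$ such that $f(C)\ge(1-V/T)\mathrm{OPT}$.

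*Proof.* An uninterrupted run has $H=H_0$. An interrupted run contains an independent set of value at least $(r/\Gamma)\tau_{t_h}$. So its last stage $H=t_h+D$ satisfies

$$r\tau_H\le\Gamma\beta^{-D}\,\mathrm{OPT}\le\epsilon\,\mathrm{OPT}.$$

Let $C_h$ consist of the elements of $O$ that do not violate run $h$. They are settled in the stages completed in line 4, and every element is settled in the stages of line 7.

Order $O$, and let $\delta(o)$ be the marginal of $o$ with respect to its predecessors. Optimality gives $\delta(o)\ge f(o|O-o)\ge0$, and submodularity gives $f(C_h)\ge\sum_{o\in C_h}\delta(o)$. By Lemma 2.1, $\sum_hf(C_h)\ge(T-V)\mathrm{OPT}$. $\square$

The algorithm takes $1+T+q$ passes, has $W\le\lceil(D+1)/q\rceil$ windows per run, and stores $O(\ell rT^2/\epsilon+\ell rTW)$ elements. We now choose its parameters.

*Proof of Theorem 1.* Assume $\epsilon\le1/8$. Take $\ell$ as in Lemma 1.1(1), and set

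$$\beta=1+\epsilon,\qquad V=\lceil\sqrt{\log n}\rceil,\qquad T=\lceil V/\epsilon\rceil,\qquad q=D+1.$$

Then $W=1$ and $\log\Gamma\le\sqrt{\log n}$, which gives the stated passes and memory. By Lemmas 1.1, 2.2 and 2.3, the expected value is at least

$$\frac{(1-\epsilon)(1-3\epsilon)}{(1+\epsilon)\alpha}\,\mathrm{OPT}.$$

If $\Gamma>r$, then $\log r\le\sqrt{\log n}$, and we use Algorithm 1 with $q=H_0$ instead. Rescaling $\epsilon$ completes the proof. $\square$

**Proposition 2.** For $p\ge2$, a randomized $p$-pass algorithm with $s=O(r\log n)$ has ratio $O(k(1+(\log n)/p^2))$.

*Proof.* We may assume $p\le\lceil\sqrt{\log n}\rceil$. Take $\ell=\beta=2$, $\epsilon=1/16$, $V=\lfloor(p-2)/4\rfloor$, $T=2V$ and $q=p-1-T\ge p/2$.

If $V=0$ or $\Gamma>r$, then $\log r=O((\log n)/p)$, and Proposition 1 suffices. Otherwise $D=O((\log n)/p)$ and $W=O(1+(\log n)/p^2)$. With probability at least $15/16$, Lemmas 1.1 and 2.3 give $\mathrm{OPT}/2\le14kWA+\mathrm{OPT}/4$. $\square$

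## 3 Hard Instance + k-System

In Sections 3–5, $r$ is at least a large absolute constant. The integers $g\ge2$ and $L,p\ge1$ and the real $a$ satisfy

$$r\le\sqrt n,\qquad p\le\log r,\qquad1\le a\le r^{1/8},\qquad ag\in\mathbb Z,\qquad g^{L+1}\le r^{1/4}.\tag{6}$$

Let $\theta$ be the largest multiple of $g$ with $2a^2\theta g^L\le r$, and put $m_j=\theta g^j$. Then $am_j$ and $a^2m_j$ are integers, and

$$\theta\ge\frac{r}{4a^2g^L}\ge\frac{\sqrt r}2.\tag{7}$$

**Definition.** The ground set consists of disjoint *layers* $N_1,\dots,N_L$, padded to size $n$ by elements that belong to no independent set. Elements of $N_j$ have weight $1/m_j$, padding has weight zero, and $f$ is the total weight. Each layer contains a chain

$$N_j=U_{j,1}\supseteq U_{j,2}\supseteq\dots\supseteq U_{j,p+1}\supseteq O_j,\qquad|O_j|=a^2m_j.$$

Write $S_j=S\cap N_j$. A set $S$ without padding is independent if it obeys all the following rules.

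- $\mathsf A_j$, for $j\in[L]$: $\quad|S_j|\le am_j\ $ or $\ S_j\subseteq O_j$.
- $\mathsf B_{i,j,h}$, for $i\in[p]$ and $j<h$: $\quad|S\cap U_{j,i}|\le\theta\ $ or $\ |S_h\setminus U_{h,i+1}|\le\max\{m_h,am_j\}$.

Informally, using level $i$ of one layer forces much larger layers to use level $i+1$.

The family is down-closed. An independent set has at most $a^2m_j$ elements in layer $j$, hence at most $2a^2m_L\le r$ in total. The set $\bigcup_jO_j$ is independent, so $\mathrm{OPT}=a^2L$.

**Lemma 3.1.** For any chains, this is a $k$-system whenever $k\ge a+2a^2/\max\{a,g\}$.

*Proof.* Let $S$ be a base of a set $X$, and let $I\subseteq X$ be independent. Call layer $j$ *small* if $\max\{a,g\}\,m_j\le|S|$. Summing a geometric series, $I$ has at most $2a^2|S|/\max\{a,g\}$ elements in small layers.

It remains to show $|I_j|\le a|S_j|$ for every other layer. This is clear if $I_j\subseteq S$. Otherwise take $e\in I_j\setminus S$. The set $S+e$ breaks a rule that $S$ obeys, and there are three cases.

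1. The rule is $\mathsf A_j$. Then $|S_j|\ge am_j$, while $|I_j|\le a^2m_j$.
2. The rule is $\mathsf B_{i,j,h}$ with $h>j$. Then $|S_h|>\max\{m_h,am_j\}$, so layer $j$ is small, contrary to assumption.
3. The rule is $\mathsf B_{i,h,j}$ with $h<j$. Then adding $e$ falsified its second clause. Hence $|S_j|\ge m_j$ and $e\notin U_{j,i+1}$. In particular $I_j\not\subseteq O_j$, so $|I_j|\le am_j$ by $\mathsf A_j$. $\square$

**Lemma 3.2.** If $S$ is independent and $|S\cap U_{j,p+1}|\le\theta$ for all $j$, then $f(S)\le L+1+2ap$.

*Proof.* The hypothesis and $\mathsf A_j$ give $|S_j|\le am_j$. A layer with $|S_j|\le\theta$ contributes at most $1$. For every other layer, define its *level* as the largest $i$ with $|S\cap U_{j,i}|>\theta$. Levels lie in $[p]$.

Let $j$ be the first layer of level $i$. It contributes at most $a$. If $h>j$ also has level $i$, then $\mathsf B_{i,j,h}$ gives $|S_h|\le\theta+m_h+am_j$. So layer $h$ contributes at most $g^{-h}+1+ag^{j-h}$.

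The terms containing $a$ sum to at most $2a$ per level. All other terms sum to at most $L+1$. $\square$

**Definition.** The stream presents $N_L,N_{L-1},\dots,N_1$, each in a fixed order, and then the padding. *Epoch $(i,j)$* starts when pass $i$ reads the first element of $N_j$, and lasts until the next epoch starts.

In the *simulated execution* of an algorithm, the independence oracle is changed in two ways:

- each rule $\mathsf A_j$ is replaced by $|S_j|\le am_j$;
- rule $\mathsf B_{i,j,h}$ is switched on only at the start of epoch $(i,j)$.

**Lemma 3.3.** The simulated execution never uses the sets $O_j$. It is well defined if each $U_{j,i+1}$ is chosen only at the end of epoch $(i,j)$.

*Proof.* The weights do not depend on the chains. Rule $\mathsf B_{i,j,h}$ uses $U_{j,i}$, which is $N_j$ or was chosen in pass $i-1$. It also uses $U_{h,i+1}$, which is chosen at the end of epoch $(i,h)$. Since $h>j$, that epoch precedes $(i,j)$. $\square$

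**Lemma 3.4.** Fix at most $pn$ sets, each of size at most $n^{0.9}$. Choose each $O_j$ uniformly among the $a^2m_j$-subsets of a fixed set of size at least $n/(2L)$. With probability at least $1-1/n$, each of the fixed sets meets each $O_j$ in fewer than $am_j$ elements.

*Proof.* Put $y=am_j\ge\theta$. One set and one layer fail with probability at most

$$\binom{\lfloor n^{0.9}\rfloor}{y}\Big(\frac{2Lay}{n}\Big)^y\le\big(2\mathrm eLa\,n^{-0.1}\big)^y\le n^{-\theta/30},$$

because $a\le n^{1/16}$, $L\le\log n$ and $n$ is large. Take a union bound and use (7). $\square$

## 4 Lower Bound + Randomized

**Proposition 3.** Assume (6) and

$$a\le2^{\sqrt{\log n}},\qquad p\le\tfrac1{64}\sqrt{\log n},\qquad pL\log g\le\tfrac18\log n.\tag{8}$$

On the systems of Section 3, every randomized $p$-pass algorithm with $s\le r2^{\sqrt{\log n}}$ has ratio at least $a^2L/(L+2+2ap)$.

*Proof.* We may take $s=\lfloor r2^{\sqrt{\log n}}\rfloor$. Let $\Delta=\lceil2\mathrm es/\theta\rceil^2$ and $|N_j|=a^2m_j\Delta^p$. By (7), $\sqrt\Delta\le32a^2g^L2^{\sqrt{\log n}}$. Hence

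$$p\log\Delta\le2pL\log g+16p\sqrt{\log n}\le\tfrac12\log n.$$

The layers therefore have at most $r\Delta^p\le n$ elements in total.

Choose $U_{j,i+1}$ uniformly among the subsets of $U_{j,i}$ of size $|U_{j,i}|/\Delta$, and let $O_j=U_{j,p+1}$. By averaging, it suffices to bound the expected value of a deterministic algorithm on this distribution.

Consider the simulated execution just after it reads an element of $N_j$ in pass $i$. By Lemma 3.3, $U_{j,i+1}$ is still uniform given everything that determines the buffer. The buffer thus contains at least $\theta$ elements of $U_{j,i+1}$ with probability at most

$$\binom s\theta\Delta^{-\theta}\le(2\sqrt\Delta)^{-\theta}.$$

There are at most $pr\Delta^p$ such moments, and $\theta\ge2p$. So this never happens, except with probability $pr2^{-\theta}$.

Suppose it never happens. Elements of $N_j$ enter the buffer only when they are read, and the chains are nested. Consequently:

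- before epoch $(i,j)$, the buffer always has at most $\theta$ elements of $U_{j,i}$;
- at all times, it has at most $\theta$ elements of $U_{j,p+1}=O_j$.

By the first fact, every query satisfies all rules not yet switched on. By the second, $\mathsf A_j$ agrees with its replacement on every query. Induction over the queries shows that the real and simulated executions coincide.

Lemma 3.2 now bounds the output. Its expected value is at most

$$L+1+2ap+a^2L\cdot pr2^{-\theta}\le L+2+2ap.\qquad\square$$

For larger $p$ we need the familiar $\Omega(k)$ bound in our model.

**Proposition 4.** Assume (6) with $L=1$. Every randomized $p$-pass algorithm with $s\le n^{0.9}$ has ratio at least $a/2$.

*Proof.* Let $U_{1,1}=\dots=U_{1,p+1}=\mathcal N$, and choose $O_1$ uniformly. Fix the algorithm's coins, and apply Lemma 3.4 to the simulated buffers just after each read. With probability at least $1-1/n$, the real execution coincides with the simulated one and outputs value at most $a$. The expected value is at most $a+a^2/n\le2a$, while $\mathrm{OPT}=a^2$. $\square$

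## 5 Lower Bound + Deterministic

Against a deterministic algorithm, the chains need not shrink geometrically. This is why condition (8) disappears.

**Proposition 5.** Assume (6). On the systems of Section 3, every deterministic $p$-pass algorithm with $s\le n^{0.9}$ has ratio at least $a^2L/(L+1+2ap)$.

*Proof.* Take $|N_j|=\lfloor n/L\rfloor$ and run the simulated execution. Let $B_{i,j}$ be the buffer just after pass $i$ reads the last element of $N_j$. As Lemma 3.3 permits, define

$$U_{j,i+1}=U_{j,i}\setminus B_{i,j}.$$

From that moment until layer $j$ is read again, the buffer is disjoint from $U_{j,i+1}$.

We have $|U_{j,p+1}|\ge\lfloor n/L\rfloor-ps\ge n/(2L)$. By Lemma 3.4, we can choose $O_j\subseteq U_{j,p+1}$ so that no buffer ever holds $am_j$ of its elements. Then $\mathsf A_j$ agrees with its replacement on every query.

Now let $S$ be a query in epoch $(i,j)$, and let $\mathsf B_{i',j',h}$ be a rule not yet switched on.

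- Suppose $j'\ne j$. Layer $j'$ was last read in a pass before $i'$, if at all. So $S\cap U_{j',i'}=\emptyset$, and the rule holds.
- Suppose $j'=j$. Then $i'>i$, and epoch $(i,h)$ is over. Hence $S_h\setminus U_{h,i'+1}=S_h=S_h\setminus U_{h,i+1}$. Since $U_{j,i'}\subseteq U_{j,i}$, breaking this rule also breaks $\mathsf B_{i,j,h}$, which is already on.

Thus every simulated answer is correct for the final instance. The output is disjoint from all the sets $U_{j,p+1}$, and Lemma 3.2 applies. $\square$

## 6 Upper Bounds + Lower Bounds

*Proof of Theorem 2.* Put $a=k-2k^2/g$, where the constant $g$ is large enough that $a\ge1$ and $a^2>k^2-\epsilon$. By Lemma 3.1, the instances are $k$-systems.

Take $L=Kp$ for a large integer constant $K$. Then

$$\frac{a^2L}{L+2+2ap}\ge\frac{a^2K}{K+2+2a}>k^2-\epsilon.$$

For small $c$ and large $r_0$, the bound $p\le c\log r$ implies (6). If also $p\le c\sqrt{\log n}$, then (8) holds. Apply Propositions 5 and 3. $\square$

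*Proof of Theorem 3.* The upper bounds are Propositions 1 and 2. The lower bounds are trivial for $k\le2$. Otherwise take $g=2$ and $a=\lfloor k/3\rfloor$, so Lemma 3.1 applies. The bounds of Propositions 3 and 5 are then $\Omega(k\min\{k,L/p\})$.

For deterministic algorithms, take $L=\lfloor(\log r)/8\rfloor$.

For randomized algorithms, let $\rho=\min\{(\log r)/p,(\log n)/p^2\}$. If $\rho\ge2^{12}$, then $L=\lfloor p\rho/8\rfloor$ satisfies (6) and (8), and Proposition 3 gives $\Omega(k\min\{k,\rho\})$. If $\rho<2^{12}$, the claimed ratio is $\Theta(k)$, and Proposition 4 applies.

All hard objectives are linear, so the lower bounds hold for each of the three classes. $\square$
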